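# Self-Gated Reservoir Sampling (SGRS): Minimax Replay Error and the Critical Memory of an Admission Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated reservoir sampling lets a learned score decide which samples enter a replay buffer. Its existing analysis fixes the gate in advance, although a learned gate is a second memory of the stream. We ask how accurate the buffer can be when this memory is counted. The stream has $k$ sample types with unknown frequencies, the buffer has $q$ slots, eviction is uniformly random, and the gate sees only the arriving type, the stored type counts, and a register with $M$ states. For fixed $k\ge3$ and frequencies bounded away from zero, we prove that the minimax long-run squared error of the buffer histogram has order
$$q^{-2}\big(1+q\log q/M^2\big)^{1/(k-1)}.$$
A gate with no memory of its own therefore improves polynomially on the $1/q$ error of uniform replay. This is impossible with two types, or with a reversible or smooth gate. The rounding limit $q^{-2}$ is reached with $\frac12\log_2(q\log q)+O(1)$ register bits and no fewer. The construction uses the histogram itself as working memory. The lower bound follows from a new perturbation inequality for Markov chains.

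## 1 Introduction

Replay-based continual learning represents each past class by a small buffer and averages gradients over it. Class-balanced reservoir sampling (CBRS) [1, 2] stores a uniform sample, so $q$ slots give a mean-squared replay-gradient error of $V/q$, where $V$ is the gradient variance.

Class-aware Latent Attention Replay (CLAR), due to Mahanty, Jin, and Zeng [3], multiplies the reservoir admission probability by a *gate* computed from an Attention Leverage Score (ALS). For a fixed gate, they show that the error tends to $\tilde V/q+\|\boldsymbol\delta\|^2$, the sum of a tilted variance and a squared selection bias. A biased gate thus beats CBRS in the long run only below a critical capacity.

They also note that the actual gate is learned from the stream. Such a gate can remember information that the buffer has lost, so a comparison at equal capacity leaves part of the memory uncounted. This raises the question studied here: *how much must a gate remember in order to improve its buffer, and can it do so knowing nothing except the buffer?*

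Three obstacles suggest that it cannot. (i) The stored histogram is the gate's only evidence about the distribution that it is supposed to correct. (ii) Every admission evicts a random item. (iii) Replay uses the plain buffer average, so the histogram must itself stay near the truth and cannot serve as an arbitrary code for it.

This paper makes four contributions.

- We show that memoryless gates that are reversible or smooth keep an error of order at least $1/q$. The first class includes every memoryless gate on two types.
- We construct Self-Gated Reservoir Sampling (SGRS), which overcomes the three obstacles once there are three types. With no register, its error is of order $q^{-3/2}\sqrt{\log q}$ for three types and $q^{-5/3}(\log q)^{1/3}$ for four.
- We prove a matching lower bound, including the logarithm, for every register size. It holds even if the sampler chooses which item to evict.
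- We determine the critical memory at which the error reaches the rounding limit. Its order does not depend on the number of types.

Section 2 discusses earlier work. Section 3 gives the model and the construction, Section 4 states the results, and Section 5 concludes. The Appendix contains all proofs.

## 2 Related Work

### 2.1 Selection of Stored Samples

Herding [4] and gradient-based selection [5] choose exemplars using a trained model, whose memory is not charged to the sampler. The model closest to ours is that of Immorlica et al. [6], in which an algorithm retains nothing except a subset of the data. They estimate means very accurately by encoding the iterates of stochastic gradient descent as subset averages. Their method uses continuous data, a clock, and the freedom to choose an entire subset in each round. A gated reservoir over finitely many types has none of these.

### 2.2 Finite-Memory Estimation

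An ungated histogram with random eviction is Samaniego's estimator [7] for two types, and Ryabko's imaginary sliding window [8] in general. Leighton and Rivest [9] proved that its order $1/q$ is optimal for a coin among all time-invariant machines with $q+1$ states; see the survey [10]. Our two-type bound is a version of their result. For $k\ge3$ there are about $q^{k-1}$ histograms, so the reciprocal of the number of states gives nothing beyond the rounding limit $q^{-2}$.

Our construction borrows three ideas from this literature: states that are left with tiny probability [11], counters with Gaussian stationary weights [12], and measuring a parameter modulo a period before resolving the ambiguity. Wu, Wang, and Deng [13] use the last idea with a public clock and unrestricted transitions.

### 2.3 Sensitivity of Stationary Laws

If the transition probabilities of an $S$-state chain change by factors $e^{\pm\delta}$, its stationary probabilities change by factors $e^{O(\delta S)}$ [14]. Refinements use hitting probabilities [15] or count only the states whose transitions change [16]. In our problem the transitions change at every state. Lemma 2 replaces $S$ by the number of distinct states that the time-reversed chain visits. Its proof trades one parameter against another, in the spirit of Aizenman and Grimmett [17]. Limits on sensing under detailed balance, analogous to Proposition 2(a), are known in biophysics [18].

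## 3 Methodology

### 3.1 Problem Setting

*Samples and types.* Consider one class partition with capacity $q$. Samples are i.i.d., and each has one of $k$ types, such as its label vector or its cell in a fixed quantization of the latent space. The unknown type distribution lies in
$$\Delta_\eta=\Big\{p\in\mathbb R^k:\ p_i\ge\eta,\ \sum_ip_i=1\Big\},\qquad 0<\eta<1/k.$$
The buffer histogram lies in $\Omega_q=\{n\in\mathbb Z_{\ge0}^k:\sum_in_i=q\}$.

*Controllers.* The first $q$ arrivals fill the buffer. As in [3], arrival $N>q$ is *proposed* with probability $q/N$. A controller has a register $\sigma$ with at most $M$ values, and it handles a proposal of type $i$ in two steps.

1. With probability $h_i(n,\sigma)\in(0,1)$, the sample replaces a uniformly chosen stored item.
2. The register is redrawn from a fully supported law that may depend on $(n,\sigma,i)$ and on the outcome of step 1.

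The controller knows neither $p$ nor $N$. It is *memoryless* if $M=1$.

*Error.* One proposal moves $(n,\sigma)$ by an irreducible aperiodic kernel $P_p$. There are infinitely many proposals, so the state converges in law to the stationary distribution $\mu_p$ as $N\to\infty$. Define
$$\mathcal E(p)=\mathbb E_{\mu_p}\|n/q-p\|^2,\qquad \mathcal R(q,M)=\inf_{\text{controllers}}\ \sup_{p\in\Delta_\eta}\mathcal E(p).$$
CBRS, like any constant gate, has $\mathcal E(p)=(1-\|p\|^2)/q$.

*Conventions.* We write $d=k-1$ and let $e_i$ be the unit vectors of $\mathbb R^k$. Norms are Euclidean unless marked. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $k$ and $\eta$. The capacity $q$ is sufficiently large in terms of $k$ and $\eta$.

### 3.2 Overview of SGRS

For the rest of this section let $k\ge3$. Despite random eviction, a gate can confine the histogram to thin paths in $\Omega_q$. Along such a path, the stationary probability can gain a prescribed factor, such as $p_1/p_k$, every constant number of steps.

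SGRS spends almost all its time at about $(q/\ell)^d$ *rest nodes*, spaced $\ell$ apart, and it has to select one near $qp$. Comparing neighboring rest nodes directly would take $q/\ell$ factors per pair, which is too many. SGRS instead puts neighbors along the first axis on different, interleaved *tracks*. A *feeder*, shared by all rest nodes of a track, measures $\log(p_1/p_k)$ finely but only modulo a period. The track then resolves the ambiguity.

If consecutive rest nodes on a track are $R$ steps apart, the track compares them using $R$ factors, each of logarithmic effect $R/q$. Reliable comparison needs $R^2/q\gtrsim\log q$. Fitting $(q/\ell)^d$ stretches of length $R$ into $Mq^d$ states gives $\ell^d\approx\sqrt{q\log q}/M$. The following subsections make this outline precise.

### 3.3 Gate Networks

We use the coordinates
$$\theta_1(p)=\log\frac{p_1}{p_k},\qquad \theta_a(p)=\log\frac{p_a}{p_1+p_k}\quad(2\le a\le d).$$
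On $\Delta_{\eta/4}$, both $p\mapsto\theta$ and $(p_2,\dots,p_d)\mapsto(\theta_2,\dots,\theta_d)$ are bi-Lipschitz.

Put $B=10^5d$ and $L=(q+1)/B$. A *node* is a point $x\in\mathbb Z^d$ such that
$$p(x)=\Big(x_1/L,\dots,x_d/L,\ 1-\sum_ax_a/L\Big)\in\Delta_{\eta/4}.$$
We abbreviate $\theta(p(x))$ to $\theta(x)$. A *link* joins two nodes at distance one. A *network* has four ingredients.

1. A rooted tree of links, called the *trunk*, and some paths of links, called *tracks*. These are pairwise node-disjoint.
2. Labels $\alpha(x)\in\mathbb Z^d$ on their nodes. The root has label $0$, and $\|\alpha(x)-\alpha(x')\|_1\le1$ on each of their links.
3. For each track, at least one *inlet* and exactly one *outlet*. These are distinct links between the trunk and the track. An inlet $e$ has a trunk end $x_e$ and a coefficient $c_e>0$.
4. Some *rest nodes* $u$ on the tracks, with coefficients $w_u>0$.

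Let $u$ lie on a track whose outlet leaves from the node $o$. Its *weight* is
$$W_u(p)=w_u\,e^{\langle\alpha(u)-\alpha(o),\theta(p)\rangle}\sum_{e\text{ inlet of the track}}c_e\,e^{\langle\alpha(x_e),\theta(p)\rangle}.\tag{3.1}$$
Lemma 1 turns these weights into stationary probabilities, up to constant factors.

### 3.4 Interleaved Tracks

By leaving register values unused, we may assume $M\le\sqrt{q\log q}$. For a small constant $c_0$, and a large constant $A$ chosen after $c_0$, set
$$\ell=\Big\lceil A\big(\sqrt{q\log q}/M\big)^{1/d}\Big\rceil,\quad J=\lceil q/\ell\rceil,\quad K=\ell^{d-1}M,\quad b=\lfloor c_0\ell\rfloor,\quad x^0=\lceil\eta L/2\rceil.\tag{3.2}$$
There is one network for each $\sigma\in\{1,\dots,M\}$. All of them have the following trunk and tracks.

*Combs.* A *layer* is a plane on which $x_3,\dots,x_d$ are fixed, each at least $x^0$, with sum at most $(1-2\eta)L$. For $d=2$ there is a single layer. In each layer, *tooth* $y=0,1,\dots$ is the segment
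$$x_2=x^0+(4\ell+2)y,\qquad x^0\le x_1\le L-x^0-\sum_{a\ge2}x_a.$$
Keep the teeth of length at least $\eta L/4$, and join their left ends by a vertical segment to form a comb. For $1\le s\le2\ell$, let $\Gamma_s$ be the boundary, within the layer, of the sup-norm $s$-neighborhood of the comb. The $\Gamma_s$ are disjoint simple lattice cycles.

*Trunk and tracks.* In each layer, the *bus* is the path through the nodes with $(x_1,x_2)=(x^0-s,x^0)$, for $1\le s\le2\ell+1$. It meets each $\Gamma_s$ once. For $1\le r\le\ell$:

- *Track* $r$ is $\Gamma_{2r}$ with its bus node removed.
- *Feeder* $r$ is $\Gamma_{2r-1}$ with one link at its bus node removed.

The trunk consists of all buses, all feeders, and a spanning tree of the left ends of the buses. One of these left ends is the root.

*Rows and ports.* *Row* $y$ of track $r$ consists of the nodes at height $2r$ directly above tooth $y$ with $x_1\ge x^0+2\ell$. Along a row, $\theta_1$ increases and $\theta_2,\dots,\theta_d$ are constant. A *port* is the vertical link from a row node to the feeder just below it. Number the ports of each feeder in order, starting from the bus.

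### 3.5 Rest Nodes and Inlets

Track $r$ of layer $(x_3,\dots,x_d)$ in network $\sigma$ has the *residue*
$$\rho=r+\ell x_3+\dots+\ell^{d-2}x_d+\ell^{d-1}\sigma\pmod K.\tag{3.3}$$
Let $\mathcal I=\{\tau\in\mathbb Z:|\tau|\le J\log(4/\eta)\}$.

Take any row of this track and any $\tau\in\mathcal I$ with $\tau\equiv\rho$ such that $\tau/J$ lies between the values of $\theta_1$ at the ends of the row. The leftmost node $u$ of the row with $\theta_1(u)\ge\tau/J$ is a rest node of *index* $\tau$. Set
$$\xi(u)=\big(\lfloor J^2\theta_a(u)\rfloor/J\big)_{a=2}^d,\qquad \alpha(u)=\big(b\tau,\,J\xi(u)\big),\qquad w_u=\exp\Big(-\frac{b\tau^2}{2J}-\frac{\|\xi(u)\|^2}2\Big).\tag{3.4}$$
Interpolate the labels by unit steps between consecutive rest nodes, and keep them constant before the first and after the last.

Port 1 is the outlet, and $o$ denotes its track end. For each $\tau\in\mathcal I$ with $\tau\equiv\rho$, port $C_1J^2+J\tau$ is an inlet $e$ with
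$$\alpha(x_e)=\alpha(o)+(J\tau,0,\dots,0),\qquad c_e=e^{-\tau^2/2},\tag{3.5}$$
where $C_1$ is a large integer constant. The buses have label $0$, and labels are interpolated along the feeders. Appendix E checks that there is room for all these interpolations.

SGRS is the controller that Lemma 1 produces from these $M$ networks.

## 4 Theoretical Analysis of Self-Gated Sampling

### 4.1 Replay-Gradient Error

Let $\mathbf g$ be a square-integrable statistic of a sample, such as the replay gradient of [3]. Let $\mathbf g_i$ and $V_i$ be its mean and covariance trace given type $i$. Put
$$V_{\rm in}=\sum_ip_iV_i,\qquad V_{\rm out}=\sum_ip_i\|\mathbf g_i-\mathbb E\mathbf g\|^2.$$
Write $\mathcal E_{\mathbf g}$ for the long-run mean-squared error of the buffer average of $\mathbf g$. For CBRS it equals $(V_{\rm in}+V_{\rm out})/q$.

**Proposition 1 (Reduction to the histogram).** *Let $\gamma=\min\{\|\sum_ix_i\mathbf g_i\|:\sum_ix_i=0,\ \|x\|=1\}$. Every controller satisfies*
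$$\gamma^2\mathcal E(p)\le\mathcal E_{\mathbf g}\le\Big(1+\frac{\sqrt{\mathcal E(p)}}\eta\Big)\frac{V_{\rm in}}q+\frac{\mathcal E(p)}\eta V_{\rm out}.$$

Thus $\mathcal E(p)$ controls the between-type error of all gradients at once, including those of models trained later. If $\mathbf g$ is determined by the type and its $k$ values are affinely independent, then $\mathcal E_{\mathbf g}$ and $\mathcal E(p)$ have the same order.

### 4.2 Reversible and Smooth Gates

**Proposition 2 (Two barriers).** *Let $k\ge2$ and $M=1$.*

*(a) If $P_p$ is reversible for some $p\in\Delta_\eta$, then*
$$\sup_{p\in\Delta_\eta}\mathcal E(p)\ge\frac{1-1/k}q-\frac C{q^{3/2}}.$$
*This covers every gate that ignores $n$, and every gate when $k=2$.*

*(b) If $h_i(n)\ge h_0$ and $|h_i(n)-h_i(n')|\le\Lambda\|n-n'\|/q$ for all $i,n,n'$, then*
$$\mathcal E(p)\ge\frac{\eta h_0}{(1+2\Lambda)q}\qquad\text{for every }p\in\Delta_\eta.$$

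By (a), a reversible gate cannot improve even the leading constant in the worst-case error of CBRS.

### 4.3 Minimax Error and Critical Memory

The first lemma gives the upper bound, and the second gives the lower bound.

**Lemma 1 (Realization).** *Let $k\ge3$. Given $M$ networks with a common root and at least one rest node, there is a controller with $M$ register values such that*
$$\mathcal E(p)\le C\,\frac{\sum_uW_u(p)\|p(u)-p\|^2}{\sum_uW_u(p)}+\frac C{q^2}\qquad\text{for all }p\in\Delta_\eta.$$
*The sums run over the rest nodes of all the networks.*

**Lemma 2 (Range perturbation bound).** *Let $P,P'$ be irreducible stochastic matrices on a finite set, with stationary laws $\mu,\mu'$, and suppose $e^{-\delta}P\le P'\le e^\delta P$ entrywise. Run the time reversal of $P$ from $u$. Let $D(s)$ be the number of distinct states that it visits up to and including its first visit to $s$. Then*
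$$\frac{\mu'(u)}{\mu'(s)}\ \ge\ \frac{\mu(u)}{\mu(s)}\ \hat{\mathbb E}_u\,e^{-2\delta D(s)}.$$

**Theorem 1 (Minimax error).** *Fix $k\ge3$ and $0<\eta<1/k$. For all sufficiently large $q$ and all $M\ge1$,*
$$\mathcal R(q,M)\asymp\frac1{q^2}\Big(1+\frac{q\log q}{M^2}\Big)^{1/(k-1)}.$$
*SGRS attains the upper bound with uniformly random eviction. The lower bound also holds for controllers that choose the evicted item, provided that their chain is irreducible.*

**Corollary 1 (Critical memory).** *Let $k\ge3$.*

*(a) The ratio of the error $\mathcal E(p)$ of memoryless SGRS to that of CBRS is $O\big((q\log q)^{1/(k-1)}/q\big)$, uniformly on $\Delta_\eta$. In particular, it tends to zero.*

*(b) $\mathcal R(q,M)=O(q^{-2})$ if and only if $M=\Omega(\sqrt{q\log q})$.*

Both parts follow by substitution in Theorem 1.

### 4.4 Implications for CLAR

*Critical capacity and critical memory.* The critical capacity of [3] comes from fixing the gate. For $k\ge3$, a gate that reads only the buffer beats CBRS at every sufficiently large capacity. By Proposition 1, its replay-gradient error is at most $V_{\rm in}/q+o(1/q)$. This matches proportional stratified sampling to first order, although the gate neither knows the proportions nor counts arrivals.

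With about $\frac12\log_2q$ extra bits, the histogram is as accurate, up to a constant, as if $p$ were known. A separate table of frequencies at that resolution would take about $(k-1)\log_2q$ bits. Control over eviction gives no further gain in order.

*Representation by ALS.* The gate of [3] is an increasing bijection $(0,\infty)\to(0,1)$ applied to
$$z^\top\operatorname{diag}(\mathbf v)(\mathbf A\mathbf A^\top+\varepsilon\mathbf I)\operatorname{diag}(\mathbf v)z.$$
Every positive definite form $z^\top Sz$ arises this way: take $\mathbf v=t\mathbf 1$ with $t$ small and $\mathbf A=(S/t^2-\varepsilon\mathbf I)^{1/2}$. If the types are linearly independent latent vectors, such a form can take any positive values on them. Every gate in our model is then an ALS gate whose parameters are functions of $(n,\sigma)$.

*Scope.* As in the limiting formula of [3], we let $N\to\infty$ at fixed $q$. SGRS uses very small admission probabilities and large constants, and we prove no bound on its convergence time. It shows what is attainable and is not offered as a practical sampler, so we report no experiments. The theorem concerns fixed $k$ and $\eta$, unweighted replay, and gates that see types and counts but not slot order or a clock.

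## 5 Conclusion

We determined the minimax long-run error of gated reservoir sampling when the memory of the gate is counted. Uniform replay is asymptotically minimax among memoryless gates for two types, and polynomially suboptimal for three or more. A register with about $\sqrt{q\log q}$ states is necessary and sufficient to reach the rounding limit. The best error at a finite stream length, and the dependence on a growing number of types, remain open.

# Appendix

## A Proof of Proposition 1

Given all types and all decisions, the stored samples are independent, and each follows the conditional law of its type. Hence
$$\mathcal E_{\mathbf g}=\sum_i\frac{\mathbb En_i}{q^2}V_i+\mathbb E\Big\|\sum_i(n_i/q-p_i)(\mathbf g_i-\mathbb E\mathbf g)\Big\|^2.$$
The lower bound follows because $\sum_i(n_i/q-p_i)=0$. For the upper bound, use $\mathbb En_i/q\le p_i(1+\sqrt{\mathcal E(p)}/\eta)$ in the first term. By Cauchy–Schwarz, the second term is at most $V_{\rm out}\,\mathbb E\sum_i(n_i/q-p_i)^2/p_i\le V_{\rm out}\mathcal E(p)/\eta$. ∎

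## B Proof of Proposition 2

(a) For $i\ne j$, we have $P_p(n,n+e_i-e_j)=p_ih_i(n)n_j/q$. Detailed balance at one $p$ therefore implies detailed balance at every $p$, with
$$\mu_p(n)\propto w(n)e^{\langle\vartheta,n\rangle},\qquad p_i\propto e^{\vartheta_i},\quad\vartheta\in\mathbb R^k,$$
for a fixed function $w$. A gate that ignores $n$ is reversible with a multinomial law. For $k=2$, the chain is a birth–death chain and is also reversible.

Let $\beta=\mathbb En/q-p$. Since $\partial_{\vartheta_i}\mathbb En_i=\operatorname{Var}n_i$ and $\partial_{\vartheta_i}p_i=p_i(1-p_i)$,
$$\mathcal E(p)=\frac{1-\|p\|^2}q+\|\beta\|^2+\frac{\operatorname{div}\beta}q.$$
Choose a smooth $\psi$ supported in $\|\vartheta\|\le q^{-1/4}$, with $\int\psi^2=1$ and $\int\|\nabla\psi\|^2\le C\sqrt q$. On its support, $p\in\Delta_\eta$ and $\|p\|^2\le1/k+C/\sqrt q$. Integration by parts, as in the van Trees inequality, gives
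$$\int\psi^2\Big(\|\beta\|^2+\frac{\operatorname{div}\beta}q\Big)=\int\Big\|\psi\beta-\frac{\nabla\psi}q\Big\|^2-\frac1{q^2}\int\|\nabla\psi\|^2\ge-\frac C{q^{3/2}}.$$
Averaging $\mathcal E$ against $\psi^2$ proves (a).

(b) The one-step drift $F(n)=\sum_ip_ih_i(n)(e_i-n/q)$ is $(1+2\Lambda)/q$-Lipschitz. The expected squared step from $n$ is $2\sum_ip_ih_i(n)(1-n_i/q)\ge2\eta h_0$. Let $n,n'$ be independent with law $\mu_p$. Stationarity of $\|n-\mathbb En\|^2$ gives
$$2\eta h_0\le-2\,\mathbb E\langle n-\mathbb En,F(n)\rangle=-\mathbb E\langle n-n',F(n)-F(n')\rangle\le\frac{2(1+2\Lambda)}q\,\mathbb E\|n-\mathbb En\|^2.$$
The last expectation is at most $q^2\mathcal E(p)$. ∎

## C Proof of Lemma 1

We allow probabilities $0$ and $1$ until the last step. Steps 1–4 treat a single network. All limits are taken at fixed $q$ and are uniform on the compact set $\Delta_\eta$.

**Step 1: confining the histogram.** Let $\mathcal V\subset\Omega_{q+1}$ be a set of *sites*, all with positive coordinates. The *faces* of a site $m$ are the histograms $m-e_j$. At each face $n$, choose gate values, not all zero, with $h_i(n)=0$ unless $n+e_i\in\mathcal V$. The buffer then never leaves the set of faces, whichever item is evicted.

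Put $H(n)=\sum_ip_ih_i(n)$. The *site chain* on $\mathcal V$ deletes type $j$ from $m$ with probability $m_j/(q+1)$, reaching a face $n$. It then adds type $i$ with probability $p_ih_i(n)/H(n)$. If $\nu$ is invariant for the site chain, and zero outside $\mathcal V$, then
$$\mu(n)=\frac1{H(n)}\sum_j(n_j+1)\,\nu(n+e_j)\tag{C.1}$$
is invariant for the buffer.

Indeed, invariance of $\nu$ reads $(q+1)\nu(m)=\sum_i\mu(m-e_i)p_ih_i(m-e_i)$. The flow into a face $n$ from other histograms is therefore
$$\sum_j\frac{n_j+1}q\big[(q+1)\nu(n+e_j)-\mu(n)p_jh_j(n)\big]=\mu(n)\sum_jp_jh_j(n)\Big(1-\frac{n_j}q\Big),$$
which equals the flow out of $n$. If the site chain is irreducible, the faces form a single communicating class.

**Step 2: plain pieces and triangles.** Call a face *plain* if $h_i(n)=1$ whenever $n+e_i\in\mathcal V$. Transitions through plain faces satisfy detailed balance for $\prod_ip_i^{m_i}/m_i!$. Under this measure, a step from $m$ to $m'=m+e_i-e_j$ multiplies the mass by $p_i/p_j$ times a number independent of $p$.

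To change this factor, choose a third type $l\notin\{i,j\}$. This is where $k\ge3$ is used. Put $v=m+e_i$ and add the site $m''=v-e_l$. For $\chi\in\{0,1\}$, give the three faces shared within this *triangle* the following nonzero gate values.

| Face | Gate values |
|---|---|
| $v-e_i-e_j$ | $h_i=1$ |
| $v-e_i-e_l$ | $h_l=1$ |
| $v-e_j-e_l$ | $h_j=1$ and $h_l=\zeta:=\chi v_i/(v_i+v_j)$ |

Let $\omega=p_j/(p_j+\zeta p_l)$. Up to the factor $1/(q+1)$, the moves $m\to m'$, $m''\to m$, $m'\to m''$, and $m''\to m'$ have probabilities $v_j$, $v_i$, $v_l\omega$, and $v_j(1-\omega)$. The balance equations of the triangle are
$$\nu(m)v_j=\nu(m'')v_i,\qquad \nu(m')v_l\omega=\nu(m)v_j+\nu(m'')v_j(1-\omega).$$
They give
$$\frac{\nu(m')}{\nu(m)}=\frac{v_j}{v_l}\cdot\frac{p_j+\chi p_l}{p_j}.$$
Relative to a plain step, and up to a number independent of $p$, a triangle thus contributes the correction
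$$(p_j+\chi p_l)/p_i.\tag{C.2}$$

**Step 3: realizing the labels.** Identify a site with its first $d$ coordinates, so that the coordinate directions are $\pm(e_a-e_k)$. Identify the node $x$ with the site $Bx$.

Replace each link of the trunk and tracks by a simple path of sites along the grid of mesh 10. We call an edge of this grid, which has ten unit steps, a *segment*. We require three properties.

- The path is straight outside the sup-norm ball of radius $B/10$ about the midpoint of the link.
- It has at least $B+1$ segments in the direction of the link.
- It has at least one segment in each coordinate direction.

For example, use a zigzag of 201 parallel runs of length $B/10$, of which 101 point forward. Then return to the axis and make one bump of size 10 in each transverse coordinate. Paths of different links meet only at common end nodes.

Orient the link from $x$ to $x'$ so that $\alpha(x)-\alpha(x')$ is zero or the $a$-th unit vector, and let $e_i-e_j$ be its direction. The plain factors along the path multiply to $(p_i/p_j)^B$. Cancel them by $B$ triangles with $\chi=0$ on segments of direction $e_i-e_j$. If the labels differ, add one more triangle on a segment of direction $e_a-e_k$. Take $\chi=0$ if $a=1$, and take $\chi=1$, $l=1$ if $a\ge2$. By (C.2), this triangle contributes $e^{-\theta_a(p)}$.

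Place the triangles in the middles of distinct segments, and make all other faces plain. Sites that share a face are at sup-norm distance one. The transition graph of each tree therefore consists of plain pieces and triangles, glued at single sites in a tree pattern. Their invariant measures can be scaled to agree at those sites.

Consequently, the trunk and each track, taken in isolation, have an irreducible site chain whose invariant measure satisfies
$$\frac{\nu(x')}{\nu(x)}=(\text{a number independent of }p)\cdot e^{\langle\alpha(x')-\alpha(x),\theta(p)\rangle}\tag{C.3}$$
for all of its nodes $x,x'$. Attaching plain dead ends does not affect (C.3).

**Step 4: inlets and outlets.** Realize each inlet or outlet as a straight path of sites. Direct inlets toward the track and outlets toward the trunk. Let $e_i-e_j$ be the direction, and let $m^-,m^0,m^+$ be the three middle sites in order.

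- At the face shared by $m^-$ and $m^0$, set $h_i=\kappa c'$ and $h_j=1$. The number $c'>0$ may be chosen separately for each link.
- At the face shared by $m^0$ and $m^+$, set $h_i=1$ and $h_j=0$.

The two halves of the path are plain dead ends of their trees. For small $\kappa>0$, the whole site chain is irreducible.

As $\kappa\to0$, the chain watched only on one tree has a kernel converging to that of the isolated tree. Hence (C.3) holds within each tree up to a factor $1+o(1)$. Balance at $m^0$ then shows that the stationary flow through a link with upstream node $x$ is
$$(1+o(1))\,\kappa c''\,\nu(x)\,(p_i/p_j)^{B/2}.$$
Here $c''>0$ is independent of $p$ and can be given any value by choosing $c'$. The last factor lies between $\eta^{B/2}$ and $\eta^{-B/2}$.

The flow out of a track equals the flow into it. Choose the numbers $c''$ to absorb the $p$-independent factors in (C.3). For the track end $o$ of the outlet, this gives
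$$\frac{\nu(o)}{\nu(\text{root})}\asymp\sum_ec_e\,e^{\langle\alpha(x_e),\theta(p)\rangle}.$$

For a node $x$ with site $m$, put $n_x=m-e_k$, and let $n^\circ$ be this face for the root. All sites having $n_x$ as a face lie in one plain piece. So (C.1) gives $\mu(n_x)=(1+o(1))\,\nu(x)m_k/p_k$. Fix a sufficiently small $\kappa$, and apply (C.3) along each track. Every rest node then satisfies
$$\frac{\mu(n_u)}{\mu(n^\circ)}\asymp\beta_uW_u(p)\tag{C.4}$$
for some $\beta_u>0$ independent of $p$.

**Step 5: assembling the controller.** Multiplying all gate values at one face by $t$ divides the unnormalized invariant mass of that face by $t$, and leaves the other masses unchanged. Multiply the gate values at each $n_u$ by $\kappa'\beta_u$, with $\kappa'$ small. Multiply those at $n^\circ$ by $1/2$.

At a histogram $n$ that is not a face, admit exactly the types with $n_i<n_i^\circ$. The distance to $n^\circ$ then decreases with positive probability, so the chain eventually reaches the faces.

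Use network $\sigma$ while the register equals $\sigma$, and let $\mu^\sigma$ be its invariant measure. Redraw the register uniformly whenever a proposal is rejected at $n^\circ$, and leave it unchanged otherwise. Let $\varrho_\sigma\in[1/2,1]$ be the rejection probability at $n^\circ$. The combined chain has one closed class. The measure $\mu^\sigma(n)/(\varrho_\sigma\mu^\sigma(n^\circ))$ is invariant for it, because this measure gives the same rejection flow at $n^\circ$ for every $\sigma$.

By (C.4), as $\kappa'\to0$ the stationary law concentrates on the faces $n_u$, with probabilities $\asymp W_u(p)/\sum_{u'}W_{u'}(p)$. Since $\|n_u/q-p(u)\|\le C/q$, the claimed bound holds for small $\kappa'$.

Finally, perturb the controller so that all gate values lie in $(0,1)$ and all register laws have full support. The stationary law is continuous at any kernel with one closed class. A small enough perturbation therefore adds at most $q^{-2}$ to the error, uniformly in $p$. ∎

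## D Proof of Lemma 2

The case $u=s$ is trivial, so let $u\ne s$. Consider all finite paths $\gamma$ from $s$ to $u$ that never return to $s$. They may visit $u$ several times. For a stochastic matrix $T$, let $T(\gamma)$ be the product of the transition probabilities along $\gamma$. For state weights $z_v\in[0,1]$, define
$$G(T,z)=\sum_\gamma T(\gamma)\prod_{v\text{ visited by }\gamma}z_v,$$
where each distinct state appears once in the product.

The excursion formula for stationary laws gives $G(P',\mathbf 1)=\mu'(u)/\mu'(s)$.

Reversing $\gamma$ gives a path from $u$ that stops at its first visit to $s$. Under the time reversal of $P$, that path has probability $\mu(s)P(\gamma)/\mu(u)$. Hence
$$G(P,e^{-2\delta}\mathbf 1)=\frac{\mu(u)}{\mu(s)}\,\hat{\mathbb E}_u\,e^{-2\delta D(s)}.$$

We pass from $(P,e^{-2\delta}\mathbf 1)$ to $(P',\mathbf 1)$ one state $v$ at a time. At each stage we replace row $v$ of $P$ by row $v$ of $P'$, and raise $z_v$ from $e^{-2\delta}$ to $1$. All intermediate matrices have the same support, so they are irreducible. It suffices to show that no stage decreases $G$.

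Since $G$ is affine in each weight, we may assume that every weight other than $z_v$ is $0$ or $1$. Those weights then simply forbid some states. Paths avoiding $v$ are unaffected by the stage. It remains to show that the total probability weight of the permitted paths through $v$ is multiplied by at least $e^{-2\delta}$ when row $v$ is replaced.

If $v=s$, each path uses row $v$ exactly once, and the claim is clear.

If $v\ne s$, let $Y$ be the set of permitted states other than $s$ and $v$. Let $\phi(x)$ be the probability of reaching $v$ from $x$ while staying in $Y$ beforehand, with $\phi(v)=1$. Let $\psi(x)$ be the total weight of the paths from $x$ to $u$ inside $Y$. Splitting each path at its first and last visits to $v$, the total weight is
$$F\cdot\frac{\sum_xT(v,x)\psi(x)}{\sum_xT(v,x)(1-\phi(x))},$$
where $F$ is the total weight of the initial pieces. If $v=u$, the numerator is replaced by $1$.

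The denominator is positive by irreducibility. The quantities $F$, $\psi$, and $1-\phi$ are nonnegative and do not involve row $v$. So the numerator is multiplied by at least $e^{-\delta}$, and the denominator by at most $e^{\delta}$. ∎

## E Proof of Theorem 1: Upper Bound

The constants in the first two steps do not depend on $c_0$ or $A$. By (3.2), for $A\ge1/c_0$ and large $q$,
$$A\le\ell\le q^{1/3},\qquad b\le J,\qquad K\le J,\qquad \frac{bK^2}J\ge\frac{c_0\ell^{2d}M^2}{4q}\ge\frac{c_0A^{2d}}4\log q.\tag{E.1}$$
All points of the layout are within sup-norm distance $2\ell+1$ of a comb, so they are nodes.

**Step 1: the labels can be interpolated.** On a track, it suffices that the labels of consecutive rest nodes differ in $\|\cdot\|_1$ by at most the distance between them along the track.

The coordinate $\theta_1$ changes by at most $C/q$ per link. Consecutive rest nodes in one row have indices differing by $K$, so they are at least $Kq/(CJ)-1\ge cK\ell$ links apart when $A$ is large. Their labels differ by $bK\le c_0K\ell$. This fits if $c_0\le c$.

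Between rows $y<y'$, the track runs beneath the teeth $y+1,\dots,y'$. This takes at least $cq(y'-y)$ links. The labels of rest nodes in these two rows differ by at most
$$CbJ+CJ^2\ell(y'-y)/q+d\ \le\ Cq\,(c_0+1/A)(y'-y).$$
This fits if $c_0$ is small and $A$ is large.

All track labels have norm at most $CJ^2$. So for large $C_1$, the first inlet comes after the outlet and is far enough from the bus to reach its label. Inlets with indices $\tau,\tau'$ are at least $J|\tau-\tau'|$ links apart, as (3.5) requires.

The lowest tooth of each layer has length at least $\eta L/2-O(1)$. Each comb therefore has at least $cq/\ell$ teeth, and each feeder has at least $cq^2/\ell$ ports. For large $A$ this exceeds $2C_1J^2$, so all the required ports exist. Since $K\le J$, every track has an inlet. Lemma 1 therefore applies.

**Step 2: the rest nodes are evenly spread.** Fix $p\in\Delta_\eta$ and write $J\theta(p)=(t_1,t_\perp)\in\mathbb R\times\mathbb R^{d-1}$.

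A *block* consists of one tooth number $y$, a cube of $\ell^{d-2}$ layers, all $\ell$ track numbers, and all $M$ register values. By (3.3), a block whose layers and teeth all exist contains exactly one row of each residue. Any other block contains at most one. This has two consequences.

(i) *For each $\tau$, any unit ball contains $\xi(u)$ for at most $C$ rest nodes $u$ of index $\tau$.* Such a ball confines $(x_2,\dots,x_d)$ to a set of diameter $O(\ell)$, which is covered by $O(1)$ blocks.

(ii) *Some rest node has index $\lfloor t_1\rfloor$ and satisfies $\|\xi(u)-t_\perp\|\le C$.* Take a block within distance $O(\ell)$ of $L(p_2,\dots,p_d)$. Its layers and teeth exist because every $p_i\ge\eta$. In its row of residue $\lfloor t_1\rfloor$, the first frequency is $\eta/2+o(1)$ at the left end, and the last frequency is $\eta/2+o(1)$ at the right end. Their sum along the row is $p_1+p_k+o(1)$. Hence $\lfloor t_1\rfloor/J$ lies between the end values of $\theta_1$.

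**Step 3: the second moment.** Substitute (3.4) and (3.5) in (3.1) and complete the squares. A rest node of index $\tau$ has weight
$$W_u(p)=Z\,e^{-\|\xi(u)-t_\perp\|^2/2}\;e^{-b(\tau-t_1)^2/(2J)}\sum_{\tau'\in\mathcal I,\ \tau'\equiv\tau\ (\mathrm{mod}\ K)}e^{-(\tau'-t_1)^2/2},$$
where $Z>0$ does not depend on $u$. By (ii), $\sum_uW_u(p)\ge cZ$. Also,
$$\|p(u)-p\|^2\le CJ^{-2}\big(1+(\tau-t_1)^2+\|\xi(u)-t_\perp\|^2\big).$$
Summing over the rest nodes of each index by (i), we obtain
$$\sum_uW_u(p)\|p(u)-p\|^2\le\frac{CZ}{J^2}\sum_{\tau,\tau'\in\mathcal I,\ \tau\equiv\tau'}\big(1+(\tau-t_1)^2\big)\,e^{-b(\tau-t_1)^2/(2J)-(\tau'-t_1)^2/2}.$$

The terms with $\tau=\tau'$ sum to at most $C$. In every other term, $\tau$ or $\tau'$ is at distance at least $K/2$ from $t_1$. Since $b\le J$, those terms sum to at most $CJ^4e^{-bK^2/(8J)}$. By (E.1), this is at most $1$ once $c_0A^{2d}\ge160$.

Lemma 1 now gives $\mathcal E(p)\le C/J^2\le C\ell^2/q^2$, which is the claimed bound. ∎

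## F Proof of Theorem 1: Lower Bound

Let $\mathcal S$ be the state space of a controller, so $|\Omega_q|\le|\mathcal S|\le M(q+1)^d$. Write $n(s)$ for the histogram of a state $s$. We use only three properties:

- $P_p$ is irreducible.
- One step moves the histogram by at most $\sqrt2$.
- $P_p=\sum_ip_iP^{(i)}$ for stochastic matrices $P^{(i)}$ that do not depend on $p$.

By the last property, Lemma 2 applies to any $p,p'\in\Delta_\eta$ with $\delta=\|p-p'\|/\eta$.

Define $\lambda>0$ by $\lambda^2=q^2\sup_p\mathcal E(p)$. We must show that $\lambda\ge c$ and $\lambda^d\ge c\sqrt{q\log q}/M$. Since $d\ge2$, both hold if $\lambda>q^{1/3}$. Assume therefore that $\lambda\le q^{1/3}$.

**Step 1: a packing.** Choose a $5\lambda/q$-separated set $\mathcal P\subset\Delta_\eta$ with $|\mathcal P|\ge c(q/\lambda)^d$. The sets
$$U_p=\{u\in\mathcal S:\|n(u)-qp\|\le2\lambda\},\qquad p\in\mathcal P,$$
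have no histogram in common. By Markov's inequality, $\mu_p(U_p)\ge3/4$. In particular they are nonempty, so $|\mathcal P|\le(q+1)^d$. This gives $\lambda\ge c$.

**Step 2: each parameter uses many states.** Put $R=\lfloor\sqrt{\eta q\log q/32}\rfloor$. For large $q$, we have $4\lambda\le\min\{R,q/R\}$ and $R\le|\mathcal S|$. Let $\hat{\Pr}_{p,u}$ be the law of the time reversal of $P_p$ started at $u$, and define
$$f_p(s)=\sum_{u\in U_p}\mu_p(u)\,\hat{\Pr}_{p,u}\big(D(s)\le R\big).$$
Almost surely, exactly $R$ states satisfy $D(s)\le R$. Hence
$$\sum_sf_p(s)=R\,\mu_p(U_p)\ge3R/4.\tag{F.1}$$

**Step 3: each state has bounded total use.** Fix $s$ and consider the $p\in\mathcal P$ with $f_p(s)>0$, assuming there are any. For each of them, a path of fewer than $R$ steps joins $s$ to $U_p$. So
$$\|qp-n(s)\|\le\sqrt2R+2\lambda\le2R.$$
Among these parameters, let $p^*$ maximize $\mu_p(s)$. Then $\|p-p^*\|\le4R/q$ for all of them.

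Apply Lemma 2 with $P=P_p$ and $P'=P_{p^*}$, use $\mu_{p^*}(s)\ge\mu_p(s)$, and sum over $u\in U_p$. This gives
$$f_p(s)\le e^{2R\|p-p^*\|/\eta}\,\mu_{p^*}(U_p).$$

The sets $U_p$ are disjoint, so the parameters with $\|p-p^*\|\le1/R$ contribute at most $e^{2/\eta}$ to $\sum_pf_p(s)$.

For the other parameters, the exponential factor is at most $e^{8R^2/(\eta q)}\le q^{1/4}$. Their sets $U_p$ lie in $\{u:\|n(u)-qp^*\|\ge q/(2R)\}$. By Markov's inequality, this set has $\mu_{p^*}$-mass at most
$$4\lambda^2R^2/q^2\le q^{-1/3}\log q.$$
Altogether,
$$\sum_{p\in\mathcal P}f_p(s)\le e^{2/\eta}+q^{-1/12}\log q\le C.\tag{F.2}$$

**Step 4: double counting.** Sum (F.1) over $p$ and (F.2) over $s$ to get
$$cR\,(q/\lambda)^d\le C|\mathcal S|\le CM(q+1)^d.$$
Thus $\lambda^d\ge cR/M\ge c\sqrt{q\log q}/M$. Together with $\lambda\ge c$, this yields
$$\sup_{p\in\Delta_\eta}\mathcal E(p)=\frac{\lambda^2}{q^2}\ge\frac c{q^2}\Big(1+\frac{q\log q}{M^2}\Big)^{1/d}.\qquad∎$$
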